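# Cone Kernels at Arbitrary Anisotropy: Uniform Spectral Convergence and a Curvature Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cone kernels of Giannakis depend on a sampling interval $\tau$ and an anisotropy parameter $\zeta$. If $\tau\to0$ first and $\zeta\to1$ afterwards, they generate a diffusion along the dynamical flow. We determine what happens when the two limits are taken together. The graph Laplacian of a cone kernel is approximated by an explicit elliptic operator, in resolvent norm and with relative eigenvalue errors, uniformly in $\zeta$. This holds on $1-\zeta\ge c_0\tau$ for every observation map, and on all of $\zeta\in[0,1]$ for generic observation maps of high enough dimension. First-order finite differences suffice. The known limit is recovered when $(1-\zeta)/\tau\to\infty$, and this threshold is sharp for every system. At and beyond the threshold, the curvature of the orbits in data space enters the limit and the anisotropy saturates. We also construct a modified kernel that recovers the known limit whenever $(1-\zeta)/\tau^2\to\infty$.

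## 1. Introduction

Samples of a dynamical system come with a time ordering. Differences of consecutive samples estimate the vector field $v$ of the system, and a kernel that uses these estimates can produce basis functions suited to the dynamics. Giannakis [8] introduced cone kernels for this purpose, and they have since been used in forecasting [15]. A parameter $\zeta$ controls how strongly the kernel favors displacements parallel to $v$.

The main result of [8] has two steps. Lemma 3.1 there fixes $\zeta<1$, assumes finite differences of order at least four, and identifies a metric $h_\zeta$ whose Laplacian $\Delta_\zeta$ arises pointwise as the sampling interval $\tau$ tends to zero. Lemma 3.2 then shows that $(1-\zeta)\Delta_\zeta f\to\bar\Delta f$ as $\zeta\to1$, where $\bar\Delta$ differentiates only along $v$. This does not say how close to 1 one may take $\zeta$ at a given $\tau$. The question matters in practice: the torus experiments of [8] use $1-\zeta=0.005$ and, for the first model, $\tau\approx0.013$.

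Later work treats the two limits separately. Berry and Sauer [1] found the pointwise limit for general local kernels, and recent extensions cover nondegenerate divergences [14] and Finsler kernels [6]. Spectral convergence with rates is known for isotropic kernels [3, 4, 7]; see [11] for the corresponding random walks. In these results the shape of the kernel does not degenerate with the bandwidth. The estimates of Burago, Ivanov, and Kurylev [3] are uniform over metrics of bounded geometry, but take geodesic distances as input. In the other direction, the family $\Delta_\zeta$ belongs to the theory of adiabatic limits [9, 10] and strongly anisotropic diffusion [2], where no kernel is present. We know of no earlier result on the joint limit.

In this paper we prove the following.

- The cone-kernel graph Laplacian is approximated by an explicit operator, uniformly in $\zeta$ (Theorem 3.1). For each fixed eigenvalue, the relative error is $O(\sqrt\tau)$ plus a sampling term. Under a geometric condition that is generic in high ambient dimension, the range includes $\zeta=1$.
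- The operators $\Delta_\zeta$ and $\bar\Delta$ give the correct description when $1-\zeta\gg\tau$. For $1-\zeta\asymp\tau$ and $1-\zeta\ll\tau$, new curvature-dependent limits appear (Theorem 3.2).
- In all these limits the leading eigenvectors become invariant under the flow, as anticipated in [8] (Corollary 3.3).
- Bending the axis of the cone along the sampled orbit extends the validity of $\Delta_\zeta$ to $1-\zeta\gg\tau^2$ (Theorem 3.4).

The Hessian of the kernel at the basepoint, used in [8], cannot detect the threshold. We replace it by a non-Gaussian profile on the tangent bundle of an adiabatic metric. From [3] we borrow the description of samples by partitions, the use of Liouville's theorem, and the smoothing of functions with small nonlocal energy.

Section 2 sets up the kernels and their local profile. Section 3 states the results on the diffusion operator. Section 4 works out a flow on the 2-torus, and section 5 concludes. The proofs are in the appendix.

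## 2. Cone kernels and their scaling

Let $M$ be a smooth, closed, connected manifold of dimension $m\ge2$, and let $\Phi_t$ be the flow of a smooth nowhere-vanishing vector field $v$. The system is observed through a smooth embedding $F:M\to\mathbb R^n$. We identify $M$ with $F(M)$, and write $g$ and $\mu$ for the induced metric and volume. Put

$$\sigma=\|v\|,\qquad e=v/\sigma,\qquad \kappa(x)=\frac{d}{dt}e(\Phi_tx)\Big|_{t=0}.$$

Thus $\kappa$ is the speed times the curvature vector of the orbit in $\mathbb R^n$. Its components tangent and normal to $M$ are $\kappa^\top$ and $\kappa^\perp$. Let $\Pi_x$ be the orthogonal projection of $\mathbb R^n$ onto $e(x)^\perp$, and let $H_x=T_xM\cap e(x)^\perp$.

Let $\tau\in(0,1]$ be the sampling interval, called $\delta t$ in [8]. Of the finite-difference vector $\xi(x)$ we require only

$$\|\xi(x)-\tau v(x)\|\le C_0\tau^2. \tag{2.1}$$

This holds for any scheme of order at least one, such as $\xi(x)=x-\Phi_{-\tau}x$. For $\zeta\in[0,1]$, the cone kernel is

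$$K(x,y)=e^{-N(x,y)N(y,x)},\qquad N(x,y)^2=\frac{\|y-x\|^2}{\|\xi(x)\|^2}-\zeta\,\frac{(\xi(x),y-x)^2}{\|\xi(x)\|^4}. \tag{2.2}$$

The limiting objects of [8] are

$$h_\zeta=\sigma^{-2}(g-\zeta\,e^*\otimes e^*),\qquad \bar\nu=\sigma^{-m}\mu,\qquad \bar\Delta f=-\operatorname{div}_{\bar\nu}[v(f)v],$$

where $e^*=g(e,\cdot)$. For every real $\zeta<1$, $h_\zeta$ is a metric with volume $(1-\zeta)^{1/2}\bar\nu$. Its nonnegative Laplacian is $\Delta_\zeta$.

Define
$$\gamma=\inf_{x\ne y}\frac{\|\Pi_x(y-x)\|}{\|y-x\|^2}.$$
Fix any $c_0>0$. Our hypothesis for the kernel (2.2) is

$$1-\zeta\ge c_0\tau\qquad\text{or}\qquad\gamma>0. \tag{H}$$

Positive constants $c,C,r$ may depend on $M,v,F,C_0,c_0$, and the sampling density introduced below. They never depend on $\tau$, $\zeta$, the samples, or the index of an eigenvalue.

*Remark 2.1.* We have $\gamma>0$ if $\kappa^\perp$ vanishes nowhere and no line $x+\mathbb Rv(x)$ meets $M$ a second time. Indeed, a sequence of pairs with ratio tending to zero would then approach the diagonal in the direction $\pm e$. Along it, the normal part of $(y-x)/\|y-x\|^2$ would accumulate at a value of $\kappa^\perp/2\sigma\neq0$, a contradiction. The two conditions fail in codimension $n-m$ among 2-jets and $n-1$ among pairs of 1-jets. By multijet transversality, $\gamma>0$ for generic $F$ when $n\ge2m+2$.

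Also, $\gamma\ge1/2R$ if $M$ lies on a sphere of radius $R$, as one sees from the radial component of $y-x$. Inverse stereographic projection puts any dataset on a sphere and, being conformal, leaves $h_\zeta$ unchanged.

### 2.1. Two competing lengths

Across the flow, the kernel has width of order $\tau$. Along a straight orbit it extends for a time $\tau/\sqrt{1-\zeta}$. A curved orbit, however, leaves the $\tau$-neighborhood of its tangent line after a time of order $\sqrt\tau$. We therefore set

$$\ell=\frac{\tau}{\sqrt{1-\zeta+\tau}},\qquad b=\frac{\tau}{1-\zeta+\tau}. \tag{2.3}$$

Then $\tau/2\le\ell\le\sqrt\tau$, $\ell^2=b\tau$, and $(1-\zeta)\ell^2=(1-b)\tau^2$. Decompose $Y\in T_xM$ as

$$Y=\ell S\,v+\tau\sigma Z,\qquad S\in\mathbb R,\quad Z\in H_x,\qquad\text{and put}\quad |Y|^2=S^2+\|Z\|^2. \tag{2.4}$$

This defines a metric $G$, which for the choice (2.3) equals $\tau^{-2}h_{\zeta-\tau}$. We write $d$ and $\exp$ for its distance and exponential map, and $dY=dS\,dZ$.

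### 2.2. The local profile

Define a function on $TM$ by

$$k_b(Y)=e^{-N_+N_-},\qquad N_\pm^2=(1-b)S^2+\big\|Z\pm\tfrac b2S^2\kappa(x)\big\|^2. \tag{2.5}$$

**Lemma 2.1.** *Assume (H) and $\ell+\epsilon\le c$. Let $y=\exp_xY$ with $|Y|=d(x,y)$, and let $d(x,x')\le\epsilon$ and $d(y,y')\le\epsilon$. Then*

$$|K(x',y')-k_b(Y)|\le C(\ell+\epsilon)e^{-c|Y|}. \tag{2.6}$$

The proof is in Appendix A.2. The estimate is global, so it also controls affinities between distant parts of $M$. At $b=0$ the profile is the Gaussian predicted by the Hessian.

## 3. The effective diffusion operator

To a profile $k$ on $TM$ we associate

$$\rho=\Big(\int_{T_xM}k\,dY\Big)^{-1},\qquad \Sigma=\rho\int_{T_xM}Y\otimes Y\,k\,dY,\qquad A[k]f=-\frac1{2\rho}\operatorname{div}_{\bar\nu}(\rho\,\Sigma\,df). \tag{3.1}$$

The operator $A[k]$ is self-adjoint on $L^2(\rho\bar\nu)$. Put $A_{\tau,\zeta}=A[k_b]$, and write $\rho_b$ for its weight. Since $k_b$ is even in $S$,

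$$\Sigma=\ell^2D_b\,v\otimes v+\tau^2\sigma^2D_b^\perp,\qquad D_b=\rho_b\!\int S^2k_b\,dY,\qquad D_b^\perp=\rho_b\!\int Z\otimes Z\,k_b\,dY. \tag{3.2}$$

The coefficients $\rho_b,D_b,D_b^\perp$ depend on $(\tau,\zeta)$ only through $b$.

### 3.1. Discrete formulation and main theorem

Given samples $x_1,\dots,x_s$, we use the diffusion maps normalization of Coifman and Lafon [5] with $\alpha=1$, as in the computations of [8]:

$$K_{ij}=K(x_i,x_j),\qquad \tilde K_{ij}=\frac{K_{ij}}{(\sum_lK_{il})(\sum_lK_{jl})},\qquad P_{ij}=\frac{\tilde K_{ij}}{\sum_l\tilde K_{il}},\qquad L=I-P.$$

Let $0=\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of $L$.

Fix a probability measure $q\bar\nu$ with $q$ positive and Lipschitz. Call the samples *$\epsilon$-equidistributed* if there is a measurable partition $M=\bigcup_iM_i$ with

$$d(x,x_i)\le\epsilon\ \text{ for }x\in M_i,\qquad \Big|s\int_{M_i}q\,d\bar\nu-1\Big|\le\epsilon.$$

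We regard vectors as step functions on this partition. Extend $P$ to an operator $\mathcal P$ on $L^2(\bar\nu)$ by first averaging over each $M_i$ with respect to $q\bar\nu$, and put $\mathcal L=I-\mathcal P$.

*Remark 3.1.* No independence is assumed. If the empirical measures of an orbit $x_i=\Phi_{i\tau}x_0$ converge weakly to $q\bar\nu$, then the orbit is $\epsilon$-equidistributed for all large $s$. To see this, cut $M$ into finitely many cells with diameter at most $\epsilon$, positive measure, and null boundary. Then divide each cell equally among its samples.

For independent samples, use the Voronoi cells of a maximal $\epsilon/2$-separated set. By Lemma A.1 they have probability at least $c\epsilon^m\ell\tau^{m-1}$. Chernoff's bound gives $\epsilon$-equidistribution with probability at least $1-1/s$ once $s\,\epsilon^{m+2}\ell\tau^{m-1}\ge C\log s$.

Let $A$ be an operator with eigenvalues $0=\Lambda_0<\Lambda_1\le\cdots$. We say that *$L$ approximates $A$ with error $\vartheta$* if the following hold, with norms in $L^2(\bar\nu)$.

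**(a)** For every $\lambda>0$,
$$\big\|\lambda(\mathcal L+\lambda)^{-1}-\lambda(A+\lambda)^{-1}\big\|\le C(\vartheta+\sqrt\lambda).$$

**(b)** If $\Lambda_j\le c$, then $j<s$ and
$$|\lambda_j-\Lambda_j|\le C\big(\vartheta+\sqrt{\Lambda_j}\big)\Lambda_j.$$

**(c)** Let $0<\beta\le1$. A unit eigenvector of $L$ with eigenvalue $\lambda_j>0$ lies within $C(\vartheta+\sqrt{\lambda_j})/\beta$ of the span of the eigenfunctions of $A$ with $|\Lambda_i-\lambda_j|\le\beta\lambda_j$.

**Theorem 3.1.** *Assume (2.1) and (H), and let the samples be $\epsilon$-equidistributed with $\tau+\epsilon\le c$.*

1. *$L$ approximates $A_{\tau,\zeta}$ with error $\ell+\epsilon$, which is at most $\sqrt\tau+\epsilon$.*
2. *If $1-\zeta\ge C\tau$, then $L$ approximates $\frac{\tau^2}4\Delta_\zeta$ with error*
$$\frac{\tau}{\sqrt{1-\zeta}}+\Big(\frac{\tau}{1-\zeta}\Big)^2+\epsilon.$$

The proof is in Appendix A.3. By (3.2) and the min–max principle, $\Lambda_j\le C_j\ell^2$. So for fixed $j$ the relative error in part 1 is $O(\ell+\epsilon)$. A relative bound is needed because the leading eigenvalues are $o(\ell^2)$ as $\zeta\to1$ (Corollary 3.3), and are therefore invisible in the limiting diffusion along $v$.

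### 3.2. The joint limit $\tau\to0$, $\zeta\to1$

Define

$$\bar A_bf=-\frac1{2\rho_b}\operatorname{div}_{\bar\nu}\big[\rho_bD_b\,v(f)\,v\big].$$

Precisely, $\bar A_b$ is the operator on $L^2(\rho_b\bar\nu)$ associated with the closure of the form $\frac12\int\rho_bD_b\,v(f)^2\,d\bar\nu$ on $C^\infty(M)$. In particular, $\bar A_0=\bar\Delta/4$.

**Theorem 3.2.** *Let $\tau,\epsilon\to0$ and $\zeta\to1$, with $(1-\zeta)/\tau\to a\in[0,\infty]$. If $a=0$, assume $\gamma>0$. Put $b_*=1/(1+a)$. Then, in the strong resolvent sense,*

$$\frac{1-\zeta+\tau}{\tau^2}\,\mathcal L\longrightarrow\bar A_{b_*}.$$

*In particular, $4(1-\zeta)\tau^{-2}\mathcal L\to\bar\Delta$ if $a=\infty$. If $0<a<\infty$, the limit of $4(1-\zeta)\tau^{-2}\mathcal L$ has second-order part $-2(1-b_*)D_{b_*}\,v(v(f))$, and as $a\to\infty$,*

$$2(1-b_*)D_{b_*}=1-\frac3{4a^2}\Big(\|\kappa\|^2-\frac{2m+7}{(m+4)(m+6)}\|\kappa^\top\|^2\Big)+o(a^{-2}). \tag{3.3}$$

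*For every $(M,v,F)$, this limit differs from $\bar\Delta$ for all sufficiently large finite $a$.*

The proof is in Appendix A.4. Thus there is no system for which the condition $(1-\zeta)/\tau\to\infty$ can be weakened to $1-\zeta\ge C\tau$, however large $C$ is.

*Remark 3.2.* If $\gamma>0$ and the orbits are geodesics of $g$, then $k_1=\exp(-\|Z\|^2-\|\kappa\|^2S^4/4)$, and

$$\bar A_1f=-\frac{\Gamma(3/4)}{\Gamma(1/4)}\,\|\kappa\|^{-1/2}\operatorname{div}_{\bar\nu}\big[\|\kappa\|^{-1/2}v(f)\,v\big].$$

This is still a diffusion along $v$. But it depends on the second fundamental form of $M$, so it lacks the conformal invariance of $\bar\Delta$.

### 3.3. Eigenvalues and eigenfunctions

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, the following hold.*

1. *If $\tau^2\lambda_j(\Delta_{\zeta-\tau})\le c$, then*
$$c\,\tau^2\lambda_j(\Delta_{\zeta-\tau})\le\lambda_j\le C\,\tau^2\lambda_j(\Delta_{\zeta-\tau}).$$
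2. *Fix $j$, and let $\tau,\epsilon\to0$ and $\zeta\to1$. Then $\lambda_j/\ell^2\to0$, and unit eigenvectors satisfy $\|\phi_j\circ\Phi_t-\phi_j\|\to0$ locally uniformly in $t$.*

The proof is in Appendix A.5. Part 1 says that the anisotropy saturates: when $\gamma>0$, raising $\zeta$ from $1-\tau$ to $1$ changes these eigenvalues only by bounded factors.

### 3.4. Bent cone kernels

Completing the square shows that, for $0<\zeta<1$,

$$N(x,y)^2=\min_{t\in\mathbb R}\Big[\frac{1-\zeta}{\zeta}\frac{t^2}{\tau^2}+\frac{\|y-x-t\,\xi(x)/\tau\|^2}{\|\xi(x)\|^2}\Big].$$

So $N$ is a penalized distance to a tangent line, in the spirit of the tangent distance of Simard, LeCun, and Denker [13]. For time series the orbit itself is available, and can replace that line. Let $\Gamma_x$ be the piecewise linear curve with $\Gamma_x(i\tau)=\Phi_{i\tau}x$, and set

$$N^\sharp(x,y)^2=\min_{|t|\le1}\Big[\frac{1-\zeta}{\zeta}\frac{t^2}{\tau^2}+\frac{\|y-\Gamma_x(t)\|^2}{\|\xi(x)\|^2}\Big],\qquad K^\sharp(x,y)=e^{-N^\sharp(x,y)N^\sharp(y,x)}. \tag{3.4}$$

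Build $L^\sharp$ and $\mathcal L^\sharp$ from $K^\sharp$ as before. For this kernel, define $G$ by (2.4) with $\ell=\tau/\sqrt{1-\zeta}$, so that $G=\tau^{-2}h_\zeta$.

**Theorem 3.4.** *Let $F$ be any embedding and $\zeta\in[1/2,1)$. If the samples are $\epsilon$-equidistributed and $\vartheta=\tau/\sqrt{1-\zeta}+\epsilon\le c$, then $L^\sharp$ approximates $\frac{\tau^2}4\Delta_\zeta$ with error $\vartheta$. Moreover, $4(1-\zeta)\tau^{-2}\mathcal L^\sharp\to\bar\Delta$ in the strong resolvent sense whenever $\zeta\to1$, $\epsilon\to0$, and $(1-\zeta)/\tau^2\to\infty$.*

The proof is in Appendix A.6. Since $\ell$ is the extent of the kernel along the flow, this covers the whole range in which the kernel shrinks to a point.

## 4. A flow on the 2-torus

Let $F(\theta)=(\cos\theta^1,\sin\theta^1,\cos\theta^2,\sin\theta^2)$ and $v=\partial_1+\Omega\,\partial_2$, with $\Omega=\sqrt{30}$. The data lie on a sphere, so $\gamma>0$. The vector $\kappa$ is normal to $M$, with $\|\kappa\|^2=(1+\Omega^4)/(1+\Omega^2)$. Hence

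$$k_b=\exp\big(-(1-b)S^2-\tfrac14b^2\|\kappa\|^2S^4-\|Z\|^2\big).$$

By (3.2),

$$A_{\tau,\zeta}=\frac{\tau^2}4\Delta_{\zeta_*},\qquad 1-\zeta_*=\frac{1-\zeta+\tau}{2D_b}.$$

For example, the kernel with $\zeta=1$ behaves like the Laplacian with
$$1-\zeta_*=\frac{\Gamma(1/4)}{4\Gamma(3/4)}\|\kappa\|\,\tau\approx3.99\,\tau.$$
Here the threshold is visible already in the first nonzero eigenvalue.

**Proposition 4.1.** *For this system, let $\tau,\epsilon\to0$, with $\zeta\in[0,1)$ varying arbitrarily. Then $\lambda_1\asymp\tau^2(1-\zeta+\tau)^{-1/2}$. Moreover, $\lambda_1\big/\big(\tfrac{\tau^2}4\lambda_1(\Delta_\zeta)\big)\to1$ if and only if $(1-\zeta)/\tau\to\infty$.*

*Proof.* The eigenvalues of $\Delta_\zeta$ are

$$\frac{(j_1+\Omega j_2)^2}{1-\zeta}+(\Omega j_1-j_2)^2,\qquad \mathbf j=(j_1,j_2)\in\mathbb Z^2. \tag{4.1}$$

For $\mathbf j\ne0$, this is at least $|\mathbf j|^2$. Since $\Omega$ is badly approximable, its first term is at least $c/((1-\zeta)|\mathbf j|^2)$. Together with Dirichlet's approximation theorem, these bounds give $\lambda_1(\Delta_\zeta)\asymp(1-\zeta)^{-1/2}$ (compare [9]). They also show that, for the minimizing $\mathbf j$, the first term is at least a fixed fraction of (4.1).

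The first claim now follows from Corollary 3.3, and the "if" statement from Theorem 3.1(2).

For the converse, pass to a subsequence on which $b$ is bounded below. Integration by parts in $S$ gives

$$\frac{1-\zeta}{1-\zeta_*}=2(1-b)D_b=1-b^2\|\kappa\|^2\rho_b\int S^4k_b\,dY,$$

which stays below a constant less than 1. Testing $\Delta_{\zeta_*}$ with the minimizer of (4.1) shows the same for $\lambda_1(\Delta_{\zeta_*})/\lambda_1(\Delta_\zeta)$. Theorem 3.1(1) completes the proof. ∎

## 5. Conclusions

The behavior of cone kernels is governed by the ratio $(1-\zeta)/\tau$. When it is large, the geometry found in [8] describes the resolvent, eigenvalues, and eigenvectors of the graph Laplacian. When it is bounded, orbit curvature enters at leading order and the correct operator is $A_{\tau,\zeta}$. Bent cones remove this dependence on curvature.

We have not treated the original kernel when both $\gamma=0$ and $1-\zeta\ll\tau$. There, straight pieces of orbits and tangent lines that return to $M$ may produce other limits. We also do not claim that the error rates or the sample sizes in Remark 3.1 are optimal. Singular invariant measures remain outside the analysis.

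## Appendix A. Technical results

We write $\langle Y\rangle=1+|Y|$. The connection $\nabla$, the volume $dx$, and norms of tensors refer to $G$. Since $dx$ is a constant multiple of $\bar\nu$, the two measures give the same operator norms and divergence. We assume throughout that $\ell$ is small.

### A.1. Geometry of the metric $G$

Here $\ell\ge\tau/2$ is arbitrary. By (2.4),

$$\|y-x\|\le C\ell\,d(x,y),\qquad d(x,y)\le C\|y-x\|/\tau,\qquad d(x,\Phi_tx)\le|t|/\ell. \tag{A.1}$$

For $U=(U_0,U')\in\mathbb R\times H_x$, put $\Psi_x(U)=\Phi_{\ell U_0}\big(\exp^g_x(\tau\sigma(x)U')\big)$. Regard $S$ and $Z$ as 1-forms with values in $\mathbb R$ and $\mathbb R^n$. The following rescaling argument is familiar from adiabatic limits.

**Lemma A.1.** *The metric $G$ has curvature $O(\ell^2)$ and injectivity radius at least $r/\ell$, and $|\nabla S|+|\nabla Z|\le C\ell$. Suppose that $Y\in T_xM$, $|Y|\le r/\ell$, and that $d(x,x')$ and $d(\exp_xY,y')$ are at most $\epsilon\le1$. Then $y'=\Psi_{x'}(U)$ with*

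$$U=(S(Y),Z(Y))+O(\epsilon+\ell\langle Y\rangle^2). \tag{A.2}$$

*Proof.* By compactness, the maps $(t,z)\mapsto\Phi_t(\exp_x^g(\sigma(x)z))$ are charts on a ball of fixed radius, with derivative bounds uniform in $x$. In these charts $v=\partial_t$. So in the coordinates $U$,

$$S=dU_0+\frac\tau\ell B_0(\ell U_0,\tau U')\,dU',\qquad Z=B(\ell U_0,\tau U')\,dU'.$$

Here $B_0$ and $B$ are smooth and independent of $\tau$ and $\ell$. Also $B_0(0)=0$, and $B(0)$ is the inclusion of $H_x$.

Since $\tau\le2\ell$, the $i$th derivatives of these coefficients in $U$ are $O(\ell^i)$. Thus, in the coordinates $\ell U$ on a fixed ball, $\ell^2G$ is uniformly positive and has uniformly bounded derivatives. This gives the bounds on curvature and injectivity radius. It also shows that the Christoffel symbols in the coordinates $U$ are $O(\ell)$, and hence so are $\nabla S$ and $\nabla Z$.

In the chart $\Psi_{x'}$, the point $x$ has coordinates $O(\epsilon)$, and $Y$ has components $(S(Y),Z(Y))+O(\ell|Y|)$. For $r$ small, the geodesic stays in the chart and has coordinate acceleration $O(\ell|Y|^2)$. This proves (A.2). ∎

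Let $J(Y)$ be the Jacobian of $\exp_x$ at $Y$ inside the cut locus, and zero beyond it. The Rauch comparison theorem for $|Y|\le r/\ell$ and Bishop's inequality for all $Y$ give

$$|J(Y)-1|\le C\ell|Y|e^{C\ell|Y|}. \tag{A.3}$$

Call a locally Lipschitz profile $k$ *admissible* if:

- $0\le k\le Ce^{-c|Y|}$ everywhere, and $k\ge c$ on $\{|Y|\le1\}$;
- $|\frac{d}{dt}k(Y_t)|\le C\ell e^{-c|Y_t|}$ for every parallel field $Y_t$ along a unit-speed curve.

### A.2. Proof of Lemma 2.1

**Step 1: finite differences.** Let $\omega=y-x$, and let $N_0$ be defined by (2.2) with $\tau v$ in place of $\xi$. For a unit vector $u$, put $T_u=I-(1-\sqrt{1-\zeta})\,u\otimes u$. Then $N=\|T_{\xi/\|\xi\|}\omega\|/\|\xi\|$ and $N_0=\|T_e\omega\|/(\tau\sigma)$. By (2.1), the two matrices differ by $O(\tau)$, and $\|\xi\|^{-1}=(\tau\sigma)^{-1}+O(1)$. Hence

$$|N(x,y)-N_0(x,y)|\le C\|\omega\|. \tag{A.4}$$

**Step 2: global decay.** Write $\omega=tv(x)+\Pi_x\omega$, so that
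$$N_0^2=(1-\zeta)\frac{t^2}{\tau^2}+\frac{\|\Pi_x\omega\|^2}{\tau^2\sigma^2}.$$
We have $\|y-\Phi_tx\|\le\|\Pi_x\omega\|+Ct^2$ and $1/\ell\le\sqrt{1-\zeta}/\tau+1/\sqrt\tau$. So (A.1) gives

$$d(x,y)\le CN_0+|t|/\sqrt\tau+Ct^2/\tau.$$

If $1-\zeta\ge c_0\tau$, then $t^2/\tau\le N_0^2/c_0$. If $\gamma>0$, then $t^2\le C\|\omega\|^2\le C\|\Pi_x\omega\|\le C\tau N_0$. In both cases, (A.4) yields $d(x,y)\le C(1+N(x,y)^2)$. The same bound holds with $N(y,x)$, and therefore

$$K(x,y)\le Ce^{-c\,d(x,y)}. \tag{A.5}$$

**Step 3: $k_b$ is admissible.** If $1-\zeta\ge c_0\tau$, then $1-b\ge c$, so $S^2\le CN_\pm^2$. Otherwise $b\ge c$ and $\gamma>0$. Letting $y\to x$ along the $g$-geodesic tangent to $e$ shows that $\|\kappa^\perp\|\ge2\gamma\sigma$. Since $Z$ is tangent to $M$, it follows that $S^2\le CN_\pm$.

In either case, $\|Z\|\le N_\pm+CS^2$ gives $|Y|\le C(1+N_\pm^2)$. Hence $k_b\le Ce^{-c|Y|}$. The lower bound on the unit ball follows from $N_\pm\le C\langle Y\rangle^2$. Under parallel transport at unit speed, Lemma A.1 and (A.1) show that $N_\pm$ changes at rate $O(\ell\langle Y\rangle^2)$. This gives the derivative bound.

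**Step 4: local expansion.** Let $y=\Psi_x(U)$, $t=\ell U_0$, and $z=\tau\sigma(x)U'$. Write $\simeq$ for equality up to $O(|t|\|z\|+\|z\|^2+|t|^3)$. Because $\ell^2\le\tau\le2\ell$, this error is $O(\tau\ell\langle U\rangle^3)$.

Evaluate coefficients at $x$, and put $\alpha=\sigma t+\frac12v(\sigma)t^2$. Taylor's formula gives

$$\omega\simeq\alpha e+z+\tfrac12\sigma t^2\kappa,\qquad e(y)=e+t\kappa+O(t^2+\|z\|).$$

Since $z$ and $\kappa$ are orthogonal to $e$, we get $(e,\omega)\simeq\alpha\simeq(e(y),\omega)$ and $(e(y),\omega)\,e(y)\simeq\alpha e+\sigma t^2\kappa$. Thus

$$\Pi_x\omega\simeq z+\tfrac12\sigma t^2\kappa,\qquad \Pi_y\omega\simeq z-\tfrac12\sigma t^2\kappa.$$

Moreover, $t^2/\tau=bU_0^2$, $\sigma(y)=\sigma(x)+O(\ell|U|)$, and
$$\frac{\sqrt{1-\zeta}\,\alpha}{\tau\sigma}=\sqrt{1-b}\,U_0+O(\ell U_0^2).$$
By (A.4), $N(x,y)$ and $N(y,x)$ therefore equal $N_+$ and $N_-$, evaluated at $(S,Z)=U$, up to $O(\ell\langle U\rangle^3)$.

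**Step 5: conclusion.** Suppose $|Y|\le r/\ell$. Apply Step 4 to $(x',y')$ and use (A.2). This gives

$$N(x',y')N(y',x')=N_+(Y)N_-(Y)+O\big((\ell+\epsilon)\langle Y\rangle^6\big).$$

Now (2.6) follows from (A.5), Step 3, and the inequality $|e^{-p}-e^{-p'}|\le|p-p'|\max(e^{-p},e^{-p'})$.

If $|Y|>r/\ell$, both terms on the left of (2.6) are at most $Ce^{-c|Y|}\le C\ell|Y|e^{-c|Y|}/r$. Decreasing $c$ finishes the proof. ∎

### A.3. Proof of Theorem 3.1

We use the following general statement. Resolvent estimates of this type appear in [11] for a random walk on a fixed manifold, and in [12] for periodic convolution operators. We need constants that are uniform in $G$ and in the profile.

**Proposition A.2.** *Let $\ell\ge\tau/2$ and $\ell+\epsilon\le\vartheta\le c$, and let $k$ be admissible. Let the samples be $\epsilon$-equidistributed, and write $\bar x=x_i$ for $x\in M_i$. Suppose that a positive symmetric kernel $K$ satisfies*
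$$|K(\bar x,\bar y)-k(Y)|\le C\vartheta e^{-c|Y|}$$
*whenever $y=\exp_xY$ and $|Y|=d(x,y)$. Then its graph Laplacian approximates $A=A[k]$ with error $\vartheta$.*

*Proof.* **Step 1: the operator $A$.** Admissibility gives $c\le\rho\le C$, $cG^{-1}\le\Sigma\le CG^{-1}$, and $|d\rho|+|\nabla\Sigma|\le C\ell$. By elliptic regularity for Lipschitz coefficients, $A$ has domain $H^2(M)$. Also
$$-2Au=\Sigma^{ij}\nabla_i\nabla_ju+O(\ell|du|).$$
For smooth $u$, integrate by parts twice and commute derivatives once to obtain

$$\int(\Sigma^{ij}\nabla_i\nabla_ju)^2=\int\Sigma^{ij}\Sigma^{pl}\,\nabla_i\nabla_pu\,\nabla_j\nabla_lu+O\big(\ell\|du\|\|\nabla^2u\|+\ell^2\|du\|^2\big).$$

The integral on the right is at least $c\|\nabla^2u\|^2$. Hence, for all $u\in H^2$,

$$\|\nabla^2u\|\le C(\|Au\|+\ell\|du\|). \tag{A.6}$$

**Step 2: the normalization.** On $M_i$, put $\tilde q=q/(s\int_{M_i}q\,d\bar\nu)=q+O(\epsilon)$. Define

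$$Q(x)=\int K(\bar x,\bar y)\tilde q(y)\,dy,\qquad W(x,y)=\frac{K(\bar x,\bar y)\,\tilde q(x)\tilde q(y)}{Q(x)Q(y)},\qquad \hat\rho(x)=\int W(x,y)\,dy.$$

All cells have the same $\tilde q$-mass, so $\mathcal Pf=\hat\rho^{-1}\int W(\cdot,y)f(y)\,dy$. Thus $\mathcal L$ is self-adjoint on $L^2(\hat\rho\,dx)$. It equals $L$ on step functions and the identity on their orthogonal complement.

The hypothesis, (A.1), and (A.3) give $Q=q/\rho+O(\vartheta)$, so $\tilde q/Q=\rho+O(\vartheta)$. Put $\hat w(Y)=W(x,\exp_xY)J(Y)$ and $w=\rho^2k$. Using also $|d\rho|\le C\ell$, we find

$$|\hat w-w|\le C\vartheta e^{-c|Y|},\qquad \hat\rho=\rho+O(\vartheta). \tag{A.7}$$

With $\delta f(Y)=f(\exp_xY)-f(x)$, the symmetry of $W$ gives

$$\mathcal E(u,f):=\int\hat\rho\,(\mathcal Lu)f\,dx=\frac12\int_{TM}\hat w\,\delta u\,\delta f.$$

We abbreviate $\mathcal E(f,f)$ to $\mathcal E(f)$.

**Step 3: functions of small energy.** Let $\varphi_t$ be the geodesic flow of $G$. It preserves $|Y|$ and the Liouville measure $dY\,dx$. Put $\mathcal D(f)=\int_{|Y|\le1}(\delta f)^2$. By (A.7), $\mathcal D(f)\le C\mathcal E(f)$. From $\delta u(Y)=\int_0^1du(\varphi_tY)\,dt$ we get $\mathcal D(u)\le C\|du\|^2$.

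For an integer $p\ge1$, we have $\delta f(pY)=\sum_{i=0}^{p-1}\delta f(\varphi_iY)$. Hence $\int_{|Y|\le p}(\delta f)^2\le p^{m+2}\mathcal D(f)$, and summing over $p$ gives

$$\int_{TM}e^{-c|Y|}(\delta f)^2\le C\mathcal D(f). \tag{A.8}$$

Let $f_1(x)$ be the average of $f$ with weight $(1-d(x,\cdot))_+$, and put $f_2=f-f_1$. By (A.3), the normalized weight is bounded and uniformly Lipschitz in $x$. It integrates to 1, so its $x$-gradient integrates to 0. Therefore $|df_1|^2+f_2^2\le C\int_{d(x,y)\le1}(f(y)-f(x))^2dy$ at almost every $x$. Integrating,

$$\|df_1\|^2+\|f_2\|^2\le C\mathcal E(f). \tag{A.9}$$

**Step 4: consistency.** We claim that, for $u\in H^2$ and $f\in L^2$,

$$\Big|\mathcal E(u,f)-\int\rho\,(Au)f\Big|\le C\big(\vartheta\|du\|+\|Au\|\big)\,\mathcal E(f)^{1/2}. \tag{A.10}$$

By density we may take $u$ smooth. Let $\mathcal E_0(u,f)=\frac12\int_{TM}w\,\delta u\,\delta f$. By (A.7) and (A.8), this differs from $\mathcal E(u,f)$ by at most $C\vartheta\|du\|\mathcal E(f)^{1/2}$.

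For $t\in[0,1]$, put

$$R_t(Y)=(w\,\delta u)(\varphi_{-t}Y)-w(Y)\,du(Y).$$

Admissibility gives $w(\varphi_{-t}Y)=w(Y)+O(\ell e^{-c|Y|})$. Also $\delta u(\varphi_{-t}Y)=\int_{-t}^{1-t}du(\varphi_{t'}Y)\,dt'$, and $|\frac{d}{dt'}du(\varphi_{t'}Y)|\le|Y|^2|\nabla^2u|(\exp_xt'Y)$. Hence

$$|R_t(Y)|\le Ce^{-c|Y|}\Big(\ell|du|(x)+\int_{-1}^1|\nabla^2u|(\exp_xt'Y)\,dt'\Big). \tag{A.11}$$

By (3.1), $\int\rho(Au)f_1=\frac12\int_{TM}w\,du(Y)\,df_1(Y)$. Changing variables by the geodesic flow, we obtain

$$\mathcal E_0(u,f_1)-\int\rho(Au)f_1=\frac12\int_0^1\!\!\int_{TM}R_t(Y)\,df_1(Y)\,dt,\qquad \mathcal E_0(u,f_2)=\frac12\int_{TM}(R_1-R_0)(Y)\,f_2(x).$$

By (A.11), Cauchy–Schwarz, and Liouville's theorem, both expressions are at most
$$C(\ell\|du\|+\|\nabla^2u\|)(\|df_1\|+\|f_2\|)$$
in absolute value. Finally, $|\int\rho(Au)f_2|\le C\|Au\|\|f_2\|$. Now (A.6) and (A.9) give (A.10).

**Step 5: resolvents.** Given $f_0\in L^2$, put $u=\lambda(A+\lambda)^{-1}f_0$ and $f=\lambda(\mathcal L+\lambda)^{-1}f_0-u$. The spectral theorem gives $\|du\|\le C\sqrt\lambda\|f_0\|$ and $\|Au\|\le C\lambda\|f_0\|$.

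We have $(\mathcal L+\lambda)f=Au-\mathcal Lu$. Multiply by $\hat\rho f$ and integrate. By (A.7) and (A.10),

$$\mathcal E(f)+c\lambda\|f\|^2\le C\|f_0\|\Big(\vartheta\lambda\|f\|+(\vartheta\sqrt\lambda+\lambda)\,\mathcal E(f)^{1/2}\Big).$$

Young's inequality gives $\|f\|\le C(\vartheta+\sqrt\lambda)\|f_0\|$, which is (a).

**Step 6: eigenpairs.** Conjugation by $(\hat\rho/\rho)^{1/2}=1+O(\vartheta)$ makes $\lambda(\mathcal L+\lambda)^{-1}$ self-adjoint on $L^2(\rho\,dx)$, and changes it by $O(\vartheta)$ in norm. By Step 2, the min–max values of $\mathcal L$ are $\lambda_j'=\min(\lambda_j,1)$ for $j<s$, and $\lambda'_j=1$ for $j\ge s$. So (a) and the min–max principle imply

$$\Big|\frac{\lambda}{\lambda+\lambda_j'}-\frac{\lambda}{\lambda+\Lambda_j}\Big|\le C(\vartheta+\sqrt\lambda).$$

For $j\ge1$, take $\lambda=\Lambda_j\le c$. This gives $|\lambda_j'/\Lambda_j-1|\le C(\vartheta+\sqrt{\Lambda_j})$. In particular $\lambda'_j<1$, and (b) follows.

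For (c), take $\lambda=\lambda_j$ in (a) to get
$$\big\|\big(\lambda_j(A+\lambda_j)^{-1}-\tfrac12\big)\phi_j\big\|\le C(\vartheta+\sqrt{\lambda_j})\|\phi_j\|.$$
Since $|\lambda_j/(\Lambda+\lambda_j)-\frac12|\ge\beta/6$ whenever $|\Lambda-\lambda_j|>\beta\lambda_j$, the spectral theorem gives (c). ∎

Part 1 of Theorem 3.1 follows from Proposition A.2, Lemma 2.1, and the admissibility of $k_b$.

For part 2, we may assume $b\le1/2$. Put $R=(1-b)S^2+\|Z\|^2$ and $V=\frac b2S^2\kappa$. Then

$$(N_+N_-)^2=(R+\|V\|^2)^2-4(Z,V)^2,\qquad\text{so}\qquad|N_+N_--R|\le\|V\|^2, \tag{A.12}$$

because $(Z,V)^2\le R\|V\|^2$. Thus $|k_b-e^{-R}|\le Cb^2e^{-c|Y|}$.

The profile $e^{-R}$ is admissible. Its weight $\rho$ is constant, and its covariance is $\Sigma=\frac{\tau^2}2h_\zeta^{-1}$. Hence $A[e^{-R}]=\frac{\tau^2}4\Delta_\zeta$. Apply Proposition A.2 to this profile with $\vartheta=\ell+b^2+\epsilon$. ∎

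### A.4. Proof of Theorem 3.2

By (a), with $\ell^2\lambda$ in place of $\lambda$, the resolvents of $\ell^{-2}\mathcal L$ and $\ell^{-2}A_{\tau,\zeta}$ at any fixed $\lambda>0$ differ by $o(1)$ in norm. So it suffices to study $u_\tau=(\ell^{-2}A_{\tau,\zeta}+\lambda)^{-1}f$ for fixed $f\in L^2$. By (3.2), for all $\phi\in H^1$,

$$\int\rho_b\Big[\tfrac12D_b\,v(u_\tau)v(\phi)+\tfrac{\tau^2}{2\ell^2}\sigma^2D_b^\perp(du_\tau,d\phi)+\lambda u_\tau\phi\Big]d\bar\nu=\int\rho_bf\phi\,d\bar\nu. \tag{A.13}$$

We have $\tau/\ell\to0$. By dominated convergence, $\rho_b$ and $D_b$ tend uniformly to $\rho_{b_*}$ and $D_{b_*}$, while $D_b^\perp$ stays bounded.

Let $\mathcal H$ be the form domain of $\bar A_{b_*}$, with norm
$$\|u\|_{\mathcal H}^2=\int\rho_{b_*}\big(\tfrac12D_{b_*}v(u)^2+\lambda u^2\big)\,d\bar\nu.$$
Taking $\phi=u_\tau$ bounds both $\|u_\tau\|_{\mathcal H}$ and the middle term of (A.13). By Cauchy–Schwarz, that term is then $O(\tau/\ell)$ for each fixed smooth $\phi$. Hence $u_\tau$ converges weakly in $\mathcal H$ to $u=(\bar A_{b_*}+\lambda)^{-1}f$. Taking $\phi=u_\tau$ again gives
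$$\limsup\|u_\tau\|_{\mathcal H}^2\le\int\rho_{b_*}fu\,d\bar\nu=\|u\|_{\mathcal H}^2,$$
so the convergence is strong. The statements about $4(1-\zeta)\tau^{-2}\mathcal L$ follow from $(1-\zeta)\tau^{-2}=(1-b)\ell^{-2}$.

To prove (3.3), take $b=b_*$ and put $X=\sqrt{1-b_*}\,S$. In (A.12) we then have $R=X^2+\|Z\|^2$ and $V=X^2\kappa/2a$. Pointwise, as $a\to\infty$,

$$N_+N_-=R+\frac{\Theta}{4a^2}+o(a^{-2}),\qquad \Theta=X^4\Big(\|\kappa\|^2-\frac{2(Z,\kappa^\top)^2}{R}\Big).$$

The bound in (A.12) and the exponential decay of the profiles justify dominated convergence. Writing $\mathbb E$ for expectation under the density proportional to $e^{-R}$, we obtain

$$(1-b_*)D_{b_*}=\frac12-\frac1{4a^2}\,\mathbb E\big[(X^2-\tfrac12)\Theta\big]+o(a^{-2}).$$

For a homogeneous polynomial $p$ of degree $2i\ge2$, polar coordinates give $\mathbb E[p/R]=\mathbb E[p]/(m/2+i-1)$. So, for any orthonormal coordinate $Z_1$ of $Z$,

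$$\mathbb EX^4=\frac34,\qquad \mathbb EX^6=\frac{15}8,\qquad \mathbb E\frac{X^4Z_1^2}{R}=\frac3{4(m+4)},\qquad \mathbb E\frac{X^6Z_1^2}{R}=\frac{15}{8(m+6)}.$$

Substitution yields (3.3).

The bracket in (3.3) is positive wherever $\kappa\ne0$. Such a point exists, because a compact manifold contains no straight line. At that point the second-order coefficient differs from that of $\bar\Delta$ for all large $a$. Both operators act on $C^\infty(M)$ by their differential expressions, so they are different. ∎

### A.5. Proof of Corollary 3.3

We have $\rho\asymp1$ and $\Sigma\asymp G^{-1}=\tau^2h_{\zeta-\tau}^{-1}$. Part 1 follows from the min–max principle and (b).

For part 2 we first construct almost invariant functions by a Følner-type argument. Let $J_t$ be the Jacobian of $\Phi_t$ with respect to $\bar\nu$. Since $\int J_t\,d\bar\nu$ is constant, $\int J_t(x)(1+t^2)^{-1}dt<\infty$ for almost every $x$. For such $x$, the function $I(T)=\int_{-T}^TJ_t(x)\,dt$ is $O(T^2)$. Hence $I(2T)\le5I(T)$ for arbitrarily large $T$.

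Fix such a $T$. Let $\chi$ be smooth, equal to 1 on $[-T,T]$, supported in $[-2T,2T]$, and with $|\chi'|\le2/T$. For a smooth bump function $\eta$ at $x$, put

$$f(y)=\big\|\chi(t)\,\eta(\Phi_{-t}y)\big\|_{L^2(dt)}.$$

Then $f$ is Lipschitz, and $|v(f)(y)|\le\|\chi'(t)\eta(\Phi_{-t}y)\|_{L^2(dt)}$. As the support of $\eta$ shrinks to $x$, the support of $f$ shrinks to a compact orbit segment, and

$$\limsup\frac{\|v(f)\|^2}{\|f\|^2}\le\frac{4I(2T)}{T^2I(T)}\le\frac{20}{T^2}.$$

Orbits are null sets because $m\ge2$, so we can do this on $j+1$ distinct orbits. We obtain $j+1$ Lipschitz functions with disjoint supports and arbitrarily small ratios $\|v(f)\|/\|f\|$. Since $\tau/\ell\to0$, (3.2) and the min–max principle give $\Lambda_j/\ell^2\to0$. By (b), $\lambda_j/\ell^2\to0$ as well.

Finally, decompose $\phi_j=f_1+f_2$ as in (A.9). We have $|v(f_1)|\le|df_1|/\ell$, and the Jacobians $J_t$ are bounded for $|t|\le t_0$. Therefore

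$$\|\phi_j\circ\Phi_t-\phi_j\|\le C_{t_0}\big(\|f_2\|+\|df_1\|/\ell\big)\le C_{t_0}\frac{\sqrt{\lambda_j}}{\ell}\,\|\phi_j\|.\qquad∎$$

### A.6. Proof of Theorem 3.4

Now $\ell=\tau/\sqrt{1-\zeta}\ge\tau$, so Appendix A.1 applies. Let $t_*$ be a minimizer in (3.4). Since $\|\Gamma_x(t)-\Phi_tx\|\le C\tau^2$,

$$|t_*|\le\ell N^\sharp(x,y),\qquad\|y-\Phi_{t_*}x\|\le C\tau\big(N^\sharp(x,y)+\tau\big). \tag{A.14}$$

By (A.1), $d(x,y)\le C(1+N^\sharp(x,y))$. So $K^\sharp$ satisfies (A.5).

Next let $y=\Psi_x(U)$ with $\ell\langle U\rangle$ below a small constant, and put $t=\ell U_0$ and $z=\tau\sigma(x)U'$. Testing (3.4) at $t$ gives $N^\sharp(x,y)\le C\langle U\rangle$. By (A.14), $t_*$ is small and $\|\Phi_{t_*}x-\Phi_tx\|\le C\tau\langle U\rangle$. Short orbit segments are uniformly bi-Lipschitz, so $|t_*-t|\le C\tau\langle U\rangle$.

For any $t'$ with $|t'-t|\le C\tau\langle U\rangle$, Taylor's formula gives

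$$y-\Gamma_x(t')=z+(t-t')v(x)+O(\tau\ell\langle U\rangle^2).$$

So the square root of the bracket in (3.4), evaluated at $t'$, equals

$$\Big[\frac{1-\zeta}{\zeta}\frac{t'^2}{\tau^2}+\frac{(t-t')^2}{\tau^2}+\|U'\|^2\Big]^{1/2}+O(\ell\langle U\rangle^2).$$

The main term has minimum $|U|$ over $t'\in\mathbb R$, attained at $t'=\zeta t$. This point lies in the allowed range, since $(1-\zeta)|t|\le\tau|U_0|$. Evaluating at $t_*$ and at $\zeta t$ therefore shows that $N^\sharp(x,y)=|U|+O(\ell\langle U\rangle^2)$. By (A.2), after decreasing $r$,

$$N^\sharp(x,y)=d(x,y)+O\big(\ell(1+d(x,y))^2\big)\qquad\text{for }d(x,y)\le r/\ell.$$

Step 5 of Appendix A.2 now gives (2.6) for $K^\sharp$, with the admissible profile $e^{-|Y|^2}$. Its operator is one quarter of the Laplacian of $G$, namely $\frac{\tau^2}4\Delta_\zeta$. Proposition A.2 proves the first assertion. The second follows from the argument of Appendix A.4 with the coefficients $\rho_0,D_0,D_0^\perp$, since $\ell\to0$ and $\tau/\ell\to0$. ∎
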